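# A Short Sample-Path Proof for Distributed Constrained Optimization over Noisy Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **We give a short proof of the theorem of Srivastava, Nedić and Stipanović on distributed optimization with private constraint sets, noisy links and noisy subgradients. The objectives are convex, the constraint sets are compact and convex with a common interior point, and the network is connected at every instant, with symmetric weights bounded above and away from zero. Both noises are martingale differences with bounded variance. The communication step size α and the subgradient step size γ satisfy Σα² < ∞, Σγ = ∞ and Σγ²/α < ∞. The theorem states that all agents converge almost surely to a common optimal point. We remove the noise first, by the convergence of square-integrable martingales. What remains is one deterministic inequality for an exact penalty function. The same argument proves the companion theorem on constrained consensus, for which the sets need only be closed and convex with a common point.**

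## I. Introduction

A basic task for a network of agents is to minimize a sum of convex functions over an intersection $X$ of convex sets, when each agent knows only one function and one set. A projected subgradient method for this task was introduced in [12], and stochastic subgradients with a common constraint set were treated in [13]. Srivastava, Nedić and Stipanović [16] allowed distinct constraint sets, link noise and subgradient errors together. Their main result [16, Theorem 3] is the almost sure convergence of a method with two step sizes. An asynchronous version was studied in [15].

The difficulty is that each iterate satisfies only its own constraint, so the total cost can lie below the optimal value. The proof in [16] therefore builds an auxiliary feasible sequence by projecting onto $X$. It controls this sequence by an error bound and by counting paths in spanning trees. It then applies the Robbins–Siegmund theorem and passes to nested subsequences. Later analyses for noiseless links, such as [7] and [10], also go through a projection onto $X$, a bound on the distance to $X$, and a conditional descent inequality.

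In this paper we prove the theorem without these steps, using two observations. First, convexity alone shows that the total cost can fall below the optimal value by at most a constant times the disagreement among the agents. Consensus and optimality are thus measured by one nonnegative function, and no feasible sequence is needed. Second, the signed contribution of the noise is affine in the comparison point. Finitely many martingales therefore control it for all comparison points at once, and the rest of the proof is deterministic.

Working on one sample path also settles two points left open in the argument of [16]. The subgradients are evaluated at noisy points that may leave the constraint sets, whereas the subgradient bound in [16] is stated only on those sets. Also, the optimal point used at the end of the proof depends on the sample path, so the exceptional null set must not depend on that point. This is usually repaired with a countable dense set [3], or avoided by assuming a countable optimal set [11]. We need neither. We take the subgradient errors to be centered given the past, as the proof in [16] does. Section III-B shows that this reading of the hypothesis is necessary.

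The ingredients are classical, and our contribution is the way they are combined. The convex combination in Lemma 3 goes back to [6] and is used in [12] and [16] to bound distances. Applying it to function values is the familiar Slater-point argument behind exact penalties [2]; see [8] for exact penalties on intersections of sets. The balancing of the two step sizes is taken from [16], and it parallels the summability condition for the deterministic penalty schemes of [1]. Removing the noise by martingale convergence is standard in stochastic approximation [9], [4]. Lemma 1 is a quasi-Fejér argument in the manner of [5].

Section II sets up the network model, proves two general lemmas and derives the consensus theorem [16, Theorem 2]. Section III proves the main theorem, using these lemmas but not the consensus theorem. Section IV concludes.

*Notation.* Norms are Euclidean, $x'$ is the transpose of $x$, and $P_C$ is the projection onto a closed convex set $C$. Bold letters denote stacked vectors $\mathbf x=(x_1,\dots,x_m)\in\mathbb R^{mn}$. For $z\in\mathbb R^n$ we write $\mathbf z=(z,\dots,z)$. The disagreement of $\mathbf x$ is
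$$D(\mathbf x)=\max_{i,j}\|x_i-x_j\|.$$
A sequence $\{y_k\}$ is square summable if $\sum_k\|y_k\|^2<\infty$. For a random sequence, this holds almost surely whenever $\sum_k\mathbb E\|y_k\|^2<\infty$. Quantities used in the step from time $k$ to time $k+1$ carry the index $k$; in [16] they carry the index $k+1$.

## II. Constrained Consensus

Agent $i\in\{1,\dots,m\}$ holds an estimate $x_i(k)$ in a closed convex set $X_i\subseteq\mathbb R^n$. Put
$$X=\bigcap_i X_i,\qquad \mathcal X=X_1\times\dots\times X_m .$$
At time $k$ the agents communicate over a graph with edge set $E(k)$. Agent $i$ receives $x_j(k)+\xi_{ij}(k)$ from each neighbor $j\in N_i(k)$ and forms
$$v_i(k)=x_i(k)+\alpha_k\sum_{j\in N_i(k)}r_{ij}(k)\,[x_j(k)+\xi_{ij}(k)-x_i(k)].$$
Define the aggregated noise and the graph Laplacian by
$$\xi_i(k)=\sum_{j\in N_i(k)}r_{ij}(k)\xi_{ij}(k),\qquad (W_k\mathbf x)_i=\sum_{j\in N_i(k)}r_{ij}(k)(x_i-x_j).$$
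In stacked form,
$$\mathbf v_k=\mathbf x_k+\alpha_k(\boldsymbol\xi_k-W_k\mathbf x_k).\tag{1}$$
The consensus algorithm of [16] is $x_i(k+1)=P_{X_i}[v_i(k)]$, that is,
$$\mathbf x_{k+1}=P_{\mathcal X}[\mathbf v_k].\tag{2}$$

### A. Model Assumptions

Let $\{\mathcal F_k\}$ be a filtration. The state $\mathbf x_k$ and the weights $r_{ij}(k)$ are $\mathcal F_k$-measurable, and the noise at step $k$ is $\mathcal F_{k+1}$-measurable. Step sizes are deterministic.

*Assumption 1:* Every graph is undirected and connected. On its edges, $r_{ij}(k)=r_{ji}(k)\in[\eta,\eta']$ for fixed $0<\eta\le\eta'$.

*Assumption 2:* For all $k$, $\mathbb E[\boldsymbol\xi_k\mid\mathcal F_k]=0$ and $\mathbb E[\|\boldsymbol\xi_k\|^2\mid\mathcal F_k]\le\mu^2$.

*Assumption 3:* $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

The independence across links assumed in [16] is not needed.

### B. Preliminary Results

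Under Assumption 1, $W_k$ is symmetric, $W_k\mathbf z=0$ for every $z\in\mathbb R^n$, and $\|W_k\|\le\rho:=2m\eta'$. Any two agents are joined by a path with fewer than $m$ edges. So if $D(\mathbf x)>0$, some edge has $\|x_i-x_j\|\ge D(\mathbf x)/m$. With $\lambda=\eta/m^2$, this gives
$$(W_k\mathbf x)'(\mathbf x-\mathbf z)=\sum_{\{i,j\}\in E(k)}r_{ij}(k)\|x_i-x_j\|^2\ \ge\ \lambda D(\mathbf x)^2.\tag{3}$$

The first lemma is deterministic. Its error terms may have either sign.

*Lemma 1:* Let $\Phi:\mathcal X\to[0,\infty)$ be continuous, with nonempty zero set $Z$. Let $\mathbf x_0\in\mathcal X$ and $\mathbf x_{k+1}=P_{\mathcal X}[\mathbf x_k+\mathbf h_k]$, where $\{\mathbf h_k\}$ is square summable. Let $\gamma_k>0$ with $\sum_k\gamma_k=\infty$. Suppose that for each $\mathbf y\in Z$ there is a convergent series $\sum_kc_k(\mathbf y)$ such that
$$\mathbf h_k'(\mathbf x_k-\mathbf y)\le-\gamma_k\Phi(\mathbf x_k)+c_k(\mathbf y)\quad\text{for all }k.\tag{4}$$
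Then $\mathbf x_k$ converges to a point of $Z$.

*Proof:* Projection is nonexpansive, so $\|\mathbf x_{k+1}-\mathbf y\|^2\le\|\mathbf x_k-\mathbf y+\mathbf h_k\|^2$. Expanding, using (4) and summing, we get for $p<q$
$$\|\mathbf x_q-\mathbf y\|^2+2\sum_{k=p}^{q-1}\gamma_k\Phi(\mathbf x_k)\le\|\mathbf x_p-\mathbf y\|^2+\sum_{k=p}^{q-1}\big(2c_k(\mathbf y)+\|\mathbf h_k\|^2\big).\tag{5}$$
With $p=0$, this shows that $\{\mathbf x_k\}$ is bounded and $\sum_k\gamma_k\Phi(\mathbf x_k)<\infty$. Hence $\liminf_k\Phi(\mathbf x_k)=0$, and a subsequence converges to some $\mathbf y^*\in Z$. Now take $\mathbf y=\mathbf y^*$ in (5) and let $p\to\infty$ along that subsequence. By the Cauchy criterion, the right side tends to zero uniformly in $q>p$. Thus $\mathbf x_q\to\mathbf y^*$. ■

The second lemma uses the fact that a martingale whose increments have summable second moments converges almost surely [17, Section 12.1].

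*Lemma 2:* Let $\mathbf x_k$ be $\mathcal F_k$-measurable and let $\mathbf u_k$ be $\mathcal F_{k+1}$-measurable. Suppose that $\mathbb E[\mathbf u_k\mid\mathcal F_k]=0$ and $\sum_k\mathbb E[(1+\|\mathbf x_k\|^2)\|\mathbf u_k\|^2]<\infty$. Then, outside a single null set, $\sum_k\mathbf u_k'(\mathbf x_k-\mathbf y)$ converges for every $\mathbf y\in\mathbb R^{mn}$.

*Proof:* The partial sums of $\sum_k\mathbf u_k'\mathbf x_k$ and of the $mn$ coordinates of $\sum_k\mathbf u_k$ are such martingales. Each series in the statement is a linear combination of these $mn+1$ series. ■

### C. Almost sure convergence

*Theorem 1 ([16, Theorem 2]):* Let the sets $X_i$ be closed and convex with $X\ne\emptyset$, and let Assumptions 1–3 hold. Then the iterates $x_i(k)$ of (2) converge almost surely to a common random point of $X$.

*Proof:* By conditioning on the events $\{\|\mathbf x_0\|\le N\}\in\mathcal F_0$, we may assume that $\mathbf x_0$ is bounded. Fix $z\in X$. We have $\mathbf v_k-\mathbf z=(I-\alpha_kW_k)(\mathbf x_k-\mathbf z)+\alpha_k\boldsymbol\xi_k$, and $W_k$ is positive semidefinite by (3). Hence
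$$\mathbb E\|\mathbf x_{k+1}-\mathbf z\|^2\le(1+\rho^2\alpha_k^2)\,\mathbb E\|\mathbf x_k-\mathbf z\|^2+\mu^2\alpha_k^2,$$
so $\sup_k\mathbb E\|\mathbf x_k\|^2<\infty$. It follows that $\mathbf h_k=\alpha_k(\boldsymbol\xi_k-W_k\mathbf x_k)$ is almost surely square summable, and that Lemma 2 applies to $\mathbf u_k=\alpha_k\boldsymbol\xi_k$. By (3), for every $z\in X$,
$$\mathbf h_k'(\mathbf x_k-\mathbf z)\le-\alpha_k\lambda D(\mathbf x_k)^2+\mathbf u_k'(\mathbf x_k-\mathbf z).$$
The zero set of $\Phi=\lambda D^2$ in $\mathcal X$ is $\{\mathbf z:z\in X\}$, so Lemma 1 with $\gamma_k=\alpha_k$ gives the result. ■

## III. Distributed Optimization

Each agent now also has a convex function $f_i:\mathbb R^n\to\mathbb R$, and the goal is to minimize $f=\sum_if_i$ over $X$. Let $f^*$ be the optimal value and $X^*$ the optimal set. The algorithm of [16] is
$$x_i(k+1)=P_{X_i}\big[v_i(k)-\gamma_k(d_i(k)+\epsilon_i(k))\big],\tag{6}$$
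where $d_i(k)$ is a subgradient of $f_i$ at $v_i(k)$ and $\epsilon_i(k)$ is the error in its evaluation. Put
$$F(\mathbf x)=\sum_if_i(x_i).$$
Then $F$ is convex and $\mathbf d_k\in\partial F(\mathbf v_k)$.

### A. Assumptions

*Assumption 4:*
1) For all $i$ and $k$, $\mathbb E[\epsilon_i(k)\mid\mathcal F_k]=0$ and $\mathbb E\|\epsilon_i(k)\|^2\le c$.
2) The sets $X_i$ are compact and convex.
3) The set $X$ contains a closed ball $B$ with center $\bar z$ and radius $\delta>0$.

*Assumption 5:* The step sizes are positive, and
$$\sum_k\alpha_k^2<\infty,\qquad\sum_k\gamma_k=\infty,\qquad\sum_k\frac{\gamma_k^2}{\alpha_k}<\infty.$$

Assumption 4 makes $X^*$ nonempty. Assumption 5 keeps three of the seven summability conditions in [16]. Since $\{\alpha_k\}$ is bounded, it implies $\sum_k\gamma_k^2<\infty$.

### B. Conditioning of the subgradient errors

This subsection is not used in the proof. It explains why Assumption 4.1 loses nothing.

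In [16] the errors are written as centered given the evaluation point $v_i(k)$. The proof there uses this conditioning together with the past, that is, $\mathbb E[\epsilon_i(k)\mid\mathcal F_k,v_i(k)]=0$, and Section III-B of [16] describes the errors as martingale differences. Our Assumption 4.1 follows from the hypothesis in this form by the tower property.

If one conditions on $v_i(k)$ alone, the theorem is false. Take $X_i=[-1,1]$, $f_i=0$, noiseless links, $\alpha_k=(k+1)^{-2/3}$ and $\gamma_k=(k+1)^{-1}$. Let $\theta$ be uniform on $[0,2\pi)$, and set
$$\theta_k=\theta+\sum_{l<k}\gamma_l,\qquad a_k=\prod_{l\ge k}\cos\gamma_l .$$
Give every agent the initial value $a_0\cos\theta$ and the errors $\epsilon_i(k)=a_{k+1}\gamma_k^{-1}\sin\gamma_k\sin\theta_k$. By induction, $v_i(k)=x_i(k)=a_k\cos\theta_k$. The errors are bounded by one, and $\mathbb E[\epsilon_i(k)\mid v_i(k)]=0$ by symmetry. But $a_k\to1$ and $\theta_k\to\infty$ with vanishing increments, so the iterates never converge.

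### C. Preliminary Results

The next lemma is the only place where the interior point is used.

*Lemma 3:* Under Assumptions 4.2 and 4.3, there is a constant $K$ such that
$$\Phi(\mathbf x):=F(\mathbf x)-f^*+KD(\mathbf x)\ \ge\ D(\mathbf x)\quad\text{for all }\mathbf x\in\mathcal X.$$
Consequently, the zero set of $\Phi$ in $\mathcal X$ is $\{\mathbf z:z\in X^*\}$.

*Proof:* Let $M=\sum_i\max_Bf_i$ and $K=1+(M-f^*)/\delta$. Fix $\mathbf x\in\mathcal X$ and write $D=D(\mathbf x)$. If $D=0$, then $x_1\in X$ and $F(\mathbf x)=f(x_1)\ge f^*$, as required.

If $D>0$, the points $b_i=\bar z+\delta(x_1-x_i)/D$ lie in $B$, and
$$w:=\frac{\delta x_1+D\bar z}{\delta+D}=\frac{\delta x_i+Db_i}{\delta+D}\quad\text{for every }i.$$
Thus $w\in X_i$ for every $i$, so $w\in X$. By the convexity of each $f_i$,
$$(\delta+D)f^*\le(\delta+D)\sum_if_i(w)\le\delta F(\mathbf x)+DM.$$
This rearranges to $\Phi(\mathbf x)\ge D$.

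It follows that $\Phi(\mathbf x)=0$ exactly when $D(\mathbf x)=0$ and $F(\mathbf x)=f^*$. ■

We also use a textbook fact [14, Theorem 24.7]: on a compact set, a real-valued convex function on $\mathbb R^{mn}$ has subgradients bounded by some constant $L$ and is $L$-Lipschitz.

### D. Almost sure convergence

*Theorem 2 ([16, Theorem 3]):* Let the functions $f_i:\mathbb R^n\to\mathbb R$ be convex, and let Assumptions 1, 2, 4 and 5 hold. Then the iterates $x_i(k)$ of (6) converge almost surely to a common random point of $X^*$.

*Proof:* Write (6) as $\mathbf x_{k+1}=P_{\mathcal X}[\mathbf x_k+\mathbf h_k]$, where
$$\mathbf h_k=\mathbf u_k-\alpha_kW_k\mathbf x_k-\gamma_k\mathbf d_k,\qquad\mathbf u_k=\alpha_k\boldsymbol\xi_k-\gamma_k\boldsymbol\epsilon_k.$$
The sequences $\alpha_k\boldsymbol\xi_k$ and $\gamma_k\boldsymbol\epsilon_k$ have summable second moments, and $\mathcal X$ is bounded. So almost surely both sequences are square summable and the conclusion of Lemma 2 holds. Fix such a sample path.

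By (1), $\mathbf v_k-\mathbf x_k$ is square summable. Hence all $\mathbf x_k$ and $\mathbf v_k$ lie in one compact set. Let $L$ be the Lipschitz and subgradient bound for $F$ on this set; it may depend on the path. Then $\|\mathbf d_k\|\le L$, so $\mathbf h_k$ is square summable.

Let $z\in X^*$, and let $K$ and $\Phi$ be as in Lemma 3. The subgradient inequality at $\mathbf v_k$ gives
$$\mathbf d_k'(\mathbf x_k-\mathbf z)\ge F(\mathbf v_k)-f^*-L\|\mathbf v_k-\mathbf x_k\|\ge F(\mathbf x_k)-f^*-2L\|\mathbf v_k-\mathbf x_k\|.$$
Relation (3) and completing the square give
$$\alpha_k(W_k\mathbf x_k)'(\mathbf x_k-\mathbf z)\ge\lambda\alpha_kD(\mathbf x_k)^2\ge\gamma_kKD(\mathbf x_k)-\frac{K^2\gamma_k^2}{4\lambda\alpha_k}.$$
Together these yield
$$\mathbf h_k'(\mathbf x_k-\mathbf z)\le-\gamma_k\Phi(\mathbf x_k)+\mathbf u_k'(\mathbf x_k-\mathbf z)+2L\gamma_k\|\mathbf v_k-\mathbf x_k\|+\frac{K^2\gamma_k^2}{4\lambda\alpha_k}.$$
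The last three terms have convergent sums, by Lemma 2, the Cauchy–Schwarz inequality and Assumption 5, respectively. Thus (4) holds at every zero of $\Phi$. By Lemma 1, $\mathbf x_k\to(z^*,\dots,z^*)$ for some $z^*\in X^*$. ■

## IV. Conclusion

We have reproved both convergence theorems of [16] from one deterministic lemma and one application of martingale convergence. In the optimization theorem, the constraints are handled by Lemma 3 and the connectivity by inequality (3). The two step sizes are balanced by completing a square. Beyond elementary inequalities, the proof needs only the nonexpansiveness of projections, the local Lipschitz property of convex functions, and the convergence of martingales bounded in mean square. As in the theorems of [16], the graph is connected at every instant, and we make no claim under weaker connectivity.
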